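# The Smallest Dimension in Which Almost Every Partition Is a Fixed Point of Lloyd's k-Means Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

For noisy Gaussian mixtures in very high dimensions, almost every partition is a fixed point of Lloyd's k-means algorithm. We determine the smallest dimension $d^*$ in which this can happen for *any* dataset of $n$ points. For $2\le K\le n^{o(1)}$ clusters,
$$\frac{d^*}{n-d^*}\sim\frac{\log n}{\max(\log K,\ K/4)}.$$
In particular, $d^*=n-(1+o(1))\,n/\log_2 n$ for two clusters. Below the threshold, the fraction of fixed points is polynomially small for every dataset. For $K\le 8$ the threshold is attained by unions of small orthogonal simplices. Whitened Gaussian mixtures, at any signal-to-noise ratio, attain it if and only if $K\ge 9$.

## 1 Introduction

Lloyd's k-means algorithm [1] alternates between averaging the samples in each cluster and assigning each sample to the nearest average. It stops at a fixed point. Silva-Sánchez and Lederman [2] considered $n$ samples from a noisy two-component Gaussian Mixture Model (GMM) in dimension of order $n^3$. They showed that almost every partition is then a fixed point, so the algorithm returns its initialization. Lederman et al. [3] developed this result and proved that Hartigan's algorithm escapes the failure; for earlier comparisons of the two algorithms, see [4, 5]. The cause is that each sample pulls its own center toward itself.

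This paper asks how many dimensions the failure requires when the dataset is arbitrary. Let $d^*$ be the smallest dimension in which some $n$ points have a prescribed fraction, say 99%, of their partitions into $K$ clusters as fixed points. A regular simplex shows that $d^*\le n-1$. Cover's count of linearly separable partitions [6], applied to two of the clusters, gives $d^*\ge(1-o(1))n/K$; see also [7]. We have not found the question in the literature, nor any better bounds. We prove that
$$\frac{d^*}{n-d^*}=(1+o(1))\frac{\log n}{c_K},\qquad c_K=\max\Big(\log K,\ \frac K4\Big).\tag{1}$$

Informally, the two terms in $c_K$ describe two ways in which other samples can cancel a sample's pull on its center. A few strongly related samples may all land in its cluster, or many weakly related samples may each contribute a little. The first way gives $\log K$ and the second gives $K/4$.

The second term has a practical meaning. Data are often whitened before clustering, and the k-means objective on whitened data has optimal statistical guarantees when the dimension is small enough [8]. We show that for a whitened GMM, however well separated, almost every partition is a fixed point once $d/(n-d)$ exceeds $4\log n/K$. With nine or more clusters, no dataset fails asymptotically earlier. A related effect of self-couplings is known in Hopfield networks [9, 10].

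The main work is the lower bound, which assumes nothing about the data. It uses three existing ideas:

- the exponential tilting used by Dyer, Füredi and McDiarmid to measure halfspaces of the cube [11];
- the truncated second moment method from sparse detection [12];
- Kane's bound on the sensitivity of intersections of halfspaces, applied on a random subcube as in [13].

The model, notation and standard facts are in Appendices A–C. Section 2 contains the results, Section 3 tabulates the constants, and Section 4 is a discussion. Most proofs are in Appendix D.

## 2 Analytical Apparatus

For a dataset $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, let $F(X)$ be the fraction of the $K^n$ partitions that are fixed points (Appendix A). Throughout, $1\le d<n$, and $K=K(n)\ge2$ satisfies $\log K=o(\log n)$. We fix $\varepsilon\in(0,1/10]$, put $\gamma=\varepsilon^2/32$, and take $n$ sufficiently large. All $o(1)$ terms are uniform in the dataset.

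### 2.1 The Cost of Biasing a Label

The lower bound examines only clusters 1 and 2. Put $s_l=1$ if sample $l$ is in cluster 1, $s_l=-1$ if it is in cluster 2, and $s_l=0$ otherwise. For a uniformly random partition, the $s_l$ are independent with a law $Q_0$ satisfying $Q_0(\pm1)=1/K$.

For $|\theta|<1$, let $Q_\theta$ be the exponential tilt of $Q_0$ with mean $\theta$. Its density with respect to $Q_0$ is
$$\Lambda_\theta(s)=\frac{Ke^{hs}}Z,\qquad\text{where}\quad Z=K-2+2\cosh h,\quad \theta=\frac{2\sinh h}Z.\tag{2}$$
Let $Q_{\pm1}$ be the point masses at $\pm1$, corresponding to $h=\pm\infty$. For a vector $y$, we write $Q_y$ and $\Lambda_y$ for the products over coordinates. Let $\mathbb E_0$ denote expectation under $Q_0$, and set $I_K(\theta)=\mathbb E_0[\Lambda_\theta\log\Lambda_\theta]$.

**Lemma 2.1.** *For all $\theta\in[-1,1]$ we have $I_K(\theta)\le c_K\theta^2$. Moreover, $I_K(1)=\log K$, and $I_K(\theta)\sim K\theta^2/4$ as $\theta\to0$ with $K$ fixed.*

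A bias that costs less than $\log n$ cannot be detected if it is chosen at random among about $n$ unrelated possibilities.

**Lemma 2.2.** *Let $\kappa\ge K/4$ and $Y\subseteq[n]$. Let $y$ be a random vector in $[-1,1]^Y$ taking finitely many values, and let $y'$ be an independent copy. Assume the following.*

*(a) There is always a coordinate $i$ with $|y_i|=1$ such that $I_K(y_l)\le\kappa y_l^2$ for all $l\ne i$. Also, $\kappa(\|y\|^2-1)\le(1-5\varepsilon/6)\log n$ always.*

*(b) With probability at least $1-n^{-1+6\gamma}$, we have $|\langle y,y'\rangle|+\sum_l(y_ly'_l)^2\le n^{-3\gamma/2}$.*

*Then the mixture $\mathbb E Q_y$ is within total variation distance $2n^{-\gamma/2}$ of $Q_0$.*

The proofs are in Appendices D.1 and D.2.

### 2.2 Short Affine Dependencies

In this section and the next, $X$ is an arbitrary dataset in a dimension satisfying
$$\frac d{n-d}\le(1-\varepsilon)\frac{\log n}{c_K}.\tag{3}$$
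For $Y\subseteq[n]$, the space of affine dependencies supported on $Y$ is
$$N_Y=\Big\{v\in\mathbb R^Y:\ \sum_l v_lx_l=0,\ \sum_l v_l=0\Big\}.$$
Put $M=\lceil n^{1-\gamma}\rceil$, $L=2\log n$ and $\eta=(\log n)^{-2}$.

**Lemma 2.3.** *If $|Y|\ge n-n^{0.6}$, then $N_Y$ contains pairwise orthogonal vectors $v^1,\dots,v^M$, each satisfying*
$$\|v\|_\infty=1,\qquad c_K(\|v\|^2-1)\le(1-\varepsilon+o(1))\log n,\qquad\|v\|^2\le L.$$

*Proof.* We choose the vectors successively by a standard leverage argument. The part of $N_Y$ orthogonal to the vectors already chosen has dimension at least $|Y|-d-M$. Let $P$ be the orthogonal projection onto it, and let $P_{ii}$ be its largest diagonal entry. Since $|P_{li}|\le\sqrt{P_{ll}P_{ii}}\le P_{ii}$, the vector $v=Pe_i/P_{ii}$ has $\|v\|_\infty=1$. Also
$$\|v\|^2-1=\frac1{P_{ii}}-1\le\frac{d+M}{|Y|-d-M}.$$
By (3), $n-d\ge n/L$, and the stated bounds follow. ∎

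Fix such a family for each $Y$. A *spike* on $Y$ is the following random pair $(v,y)$.

1. Draw $v$ uniformly from $\{\pm v^1,\dots,\pm v^M\}$. Let $J=\{l:|v_l|>1-\eta\}$, so that $|J|\le2L$.
2. Set $y=v$ outside $J$.
3. Choose $y_J$ uniformly among the $|J|+1$ *corners*, namely $\operatorname{sign}(v_J)$ and the vectors obtained from it by reversing one sign.

**Lemma 2.4.** *For a spike $(v,y)$, the mixture $\mathbb E Q_y$ is within total variation distance $2n^{-\gamma/2}$ of $Q_0$.*

The proof is in Appendix D.3.

**Remark (Intuition).** Suppose that $u\in[-1,1]^n$ is an affine dependency with $u_i=1$ and $u_j=-1$. Under $Q_u$, samples $i$ and $j$ surely lie in clusters 1 and 2. Yet $\sum_l s_lx_l$ has mean zero, so on average the other samples cancel their pull exactly. Lemma 2.4 indicates that a uniformly random partition already contains such biases.

### 2.3 Below the Threshold, Almost No Partition Is a Fixed Point

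We write $\bar x_U$ for the average of the samples indexed by $U$. The next lemma plants many cancellations at once. Its proof is in Appendix D.4.

**Lemma 2.5.** *Assume (3), and let $t=\lceil n^{\gamma/4}\rceil$. There are random vectors $w^0,\dots,w^t\in\{0,\pm1\}^n$ with disjoint supports, whose union we denote by $U^*$, with the following properties.*

*(a) If $\zeta\in\{\pm1\}^t$ is uniform and independent of these vectors, then the law of*
$$s^\zeta=w^0+\sum_{r=1}^t\zeta_rw^r$$
*is within total variation distance $4tn^{-\gamma/2}$ of $Q_0$.*

*(b) With probability at least $1-n^{-0.05}$, at least $tn^{-o(1)}$ indices $r\ge1$ admit samples $i_r,j_r$ such that*
$$w^r_{i_r}=1,\qquad w^r_{j_r}=-1,\qquad\Big\langle x_{i_r}-x_{j_r},\ \sum_l w^r_l(x_l-\bar x_{U^*})\Big\rangle\le0.\tag{4}$$

**Theorem 2.6.** *If (3) holds, then every dataset of $n$ points in $\mathbb R^d$ satisfies $F(X)\le n^{-\varepsilon^2/300}$.*

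*Proof.* Let clusters 1 and 2 have sizes $n_1,n_2>0$ and centers $\mu_1,\mu_2$. Then
$$D(s):=\sum_l s_l(x_l-\bar x_{\operatorname{supp}s})=\frac{2n_1n_2}{n_1+n_2}(\mu_1-\mu_2).$$
At a fixed point, a sample in cluster 1 is at least as close to $\mu_1$ as to $\mu_2$, and a sample in cluster 2 is strictly closer to $\mu_2$. Adding the two inequalities for squared distances gives
$$\langle x_i-x_j,D(s)\rangle>0\qquad\text{whenever }s_i=1,\ s_j=-1.\tag{5}$$
Hence $F(X)\le\Pr(s^\zeta\text{ satisfies (5)})+4tn^{-\gamma/2}$.

Condition on vectors $w^0,\dots,w^t$ as in Lemma 2.5(b), and on the signs $\zeta_r$ of the indices that do not admit (4). There remain $t'\ge n^{\gamma/4-o(1)}$ free signs. For each free index, put
$$\Phi_r(\zeta)=\langle x_{i_r}-x_{j_r},D(s^\zeta)\rangle.$$
The support of $s^\zeta$ is always $U^*$, so $\Phi_r$ is affine in $\zeta$. By (4), its coefficient of $\zeta_r$ is nonpositive. Condition (5) forces the free signs to lie in
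$$\mathcal A=\{\zeta\in\{\pm1\}^{t'}:\ \zeta_r\Phi_r(\zeta)>0\text{ for every free }r\}.$$

No two points of $\mathcal A$ differ in just one coordinate $r$, because $\Phi_r$ would then increase with $\zeta_r$. The average sensitivity of $\mathcal A$ is therefore $2t'|\mathcal A|/2^{t'}$.

On the other hand, for sufficiently large $B$, the set $\mathcal A$ is the intersection of the $2t'$ halfspaces
$$\Phi_r(\zeta)+B(1-\zeta_r)>0,\qquad-\Phi_r(\zeta)+B(1+\zeta_r)>0.$$
Kane's theorem (Fact 1) gives $|\mathcal A|/2^{t'}=O\big(\sqrt{\log(2t')/t'}\big)$. Thus
$$F(X)\le n^{-\gamma/8+o(1)}+n^{-0.05}+4tn^{-\gamma/2}.$$
Since $\gamma/8=\varepsilon^2/256$, the result follows. ∎

### 2.4 Unions of Simplices

The constructions rely on an approximation of the assignment step, proved in Appendix D.5. Let $f_k$ be the indicator vector of cluster $k$.

**Lemma 2.7.** *Suppose that $\sum_i x_i=0$ and that the rows of the Gram matrix $G=(\langle x_i,x_l\rangle)$ have norm at most $n^{o(1)}$. For a uniformly random partition, with probability $1-o(1)$, all clusters are nonempty and, for all $i,k,k'$,*
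$$\Big|\frac n{2K}\big(\|x_i-\mu_{k'}\|^2-\|x_i-\mu_k\|^2\big)-\big(G(f_k-f_{k'})\big)_i\Big|\le n^{-1/3}.$$

**Theorem 2.8.** *Let $K$ be fixed, and suppose that $d/(n-d)\ge(1+\varepsilon)\log n/\log K$. Then there are datasets in $\mathbb R^d$ with $F(X)\to1$.*

*Proof.* Let $\beta=\lceil(1+\varepsilon/2)\log n/\log K\rceil$. Split $[n]$ into $m=\lfloor n/\beta\rfloor$ blocks with sizes between $\beta$ and $2\beta$. For $i$ in a block $B$, put $x_i=e_i-\mathbf 1_B/|B|$. These points sum to zero and span $n-m$ dimensions. Since $(n-m)/m\sim\beta$, they fit in $\mathbb R^d$.

Their Gram matrix is an orthogonal projection, so Lemma 2.7 applies. If $i\in B$ lies in cluster $S_k$ and $k'\neq k$, then
$$\big(G(f_k-f_{k'})\big)_i=1-\frac{|B\cap S_k|-|B\cap S_{k'}|}{|B|}.$$
This is at least $1/(2\beta)>n^{-1/3}$ unless $B\subseteq S_k$. The probability that some block lies within one cluster is at most $nK^{1-\beta}\le Kn^{-\varepsilon/2}$. ∎

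### 2.5 Gaussian Mixtures

The GMM and the whitening operation are defined in Appendix A.

**Theorem 2.9.** *Let $X$ be drawn from the GMM with any $\sigma>0$ and $\tau\ge0$, which may depend on $n$. Let $X^{\mathrm w}$ be the whitened dataset. The following limits hold in probability.*

*(a) If $d/(n-d)\ge(1+\varepsilon)\,4\log n/K$, then $F(X^{\mathrm w})\to1$.*

*(b) If $d/(n-d)\le(1-\varepsilon)\,4\log n/K$, then $F(X^{\mathrm w})\to0$.*

*(c) If $\sigma^2\ge\tau^2n/K$ and $(1+\varepsilon)\,4n\log n/K\le d<n$, then $F(X)\to1$ without whitening.*

The proof is in Appendix D.6.

### 2.6 The Critical Dimension

For $\delta\in(0,1)$, let $d^*=d^*(n,K,\delta)$ be the smallest dimension containing a dataset with $F(X)\ge\delta$.

**Corollary 2.10.** *For every fixed $\delta\in(0,1)$ and $2\le K\le n^{o(1)}$, Equation (1) holds.*

*Proof.* Theorem 2.6 gives the lower bound. For $K\le8$ we have $c_K=\log K$, and Theorem 2.8 gives the upper bound. For $K\ge9$ we have $c_K=K/4$, and Theorem 2.9(a) gives it. Finally, let $\varepsilon\to0$. ∎

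**Remark (Asymptotics).** Equation (1) covers three regimes:
$$d^*=\begin{cases}n-(c_K+o(1))\,n/\log n,&K\text{ fixed},\\[2pt] (1+o(1))\,4n/(4+a),&K\sim a\log n,\\[2pt] (1+o(1))\,4n\log n/K,&K/\log n\to\infty.\end{cases}$$
In the last regime, Theorem 2.9(c) shows that the $K$-component version of the high-noise model of [2] is itself asymptotically a worst case.

**Remark (All partitions).** For $K=2$, making *every* partition into two nonempty clusters a fixed point requires $d\ge n-1$, by Radon's theorem. Giving up 1% of the partitions saves about $n/\log_2n$ dimensions. Giving up 99% saves no more, to leading order.

## 3 Numerical Results

For fixed $K$, both constructions live in dimension $n-(c+o(1))n/\log n$. The table gives $c$, with the optimal value $c_K$ in bold. These are evaluations of the asymptotic formulas; we report no simulations.

| $K$ | 2 | 3 | 4 | 8 | 9 | 16 | 64 |
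|---|---|---|---|---|---|---|---|
| Simplices, $\log K$ | **0.693** | **1.099** | **1.386** | **2.079** | 2.197 | 2.773 | 4.159 |
| Whitened GMM, $K/4$ | 0.5 | 0.75 | 1 | 2 | **2.25** | **4** | **16** |

## 4 Discussion and Conclusions

The failure observed in [2] has a sharp dimensional requirement that does not depend on a statistical model. Any preprocessing, linear or not, that brings the dimension into the range (3) ensures that Lloyd's algorithm moves from almost every initial partition. This does not imply that it reaches a good one. Conversely, whitening can produce the failure in well-separated data with fewer dimensions than samples.

We have not optimized the exponent in Theorem 2.6, and the proof needs very large $n$. We expect the true fraction of fixed points below the threshold to be much smaller than our polynomial bound. Its exact order remains open, as does the case where $K$ is a power of $n$.

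## A Model and Problem Formulation

**Fixed points.** A partition is a labeling $z\in[K]^n$. Its clusters are $S_k=\{i:z_i=k\}$, with sizes $n_k$ and centers $\mu_k=\bar x_{S_k}$. It is a *fixed point* if all clusters are nonempty and, for each $i$, the label $z_i$ is the smallest $k$ minimizing $\|x_i-\mu_k\|$.

Some such convention on ties is needed: if tied samples could always stay, $n$ coincident points would be a trivial example. Our constructions have no ties, so the results also hold if each sample must be strictly closest to its own center.

**The GMM.** As in [2], $x_i=\mu^{\mathrm{True}}_{z_i^{\mathrm{True}}}+\xi_i$. The true labels are uniform on $[K]$, the true centers are $N(0,\tau^2I_d)$, and the noise vectors are $N(0,\sigma^2I_d)$. All are independent.

**Whitening.** To whiten a dataset, subtract its mean and multiply by the inverse square root of its sample covariance. Up to a scalar, which does not affect $F$, the resulting Gram matrix is the orthogonal projection onto the column space of the centered $n\times d$ data matrix. For the GMM with $d<n$, this projection has rank $d$ almost surely.

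## B Notation

| Symbol | Description |
|---|---|
| $F(X)$ | Fraction of partitions that are fixed points |
| $c_K$ | $\max(\log K,K/4)$, with the natural logarithm |
| $Q_y,\ \Lambda_y$ | Tilted product law with mean $y$, and its density |
| $N_Y$ | Affine dependencies supported on $Y$, extended by zero when needed |
| $v_J$ | Restriction of $v$ to the coordinates in $J$ |
| $\gamma,\ M,\ L,\ \eta$ | $\varepsilon^2/32,\ \lceil n^{1-\gamma}\rceil,\ 2\log n,\ (\log n)^{-2}$ |

## C Preliminaries

The *average sensitivity* of $\mathcal A\subseteq\{\pm1\}^t$ is the expected number of coordinates whose reversal changes the membership of a uniformly random point in $\mathcal A$.

**Fact 1 (Kane [13, Theorem 1]).** An intersection of $m\ge2$ halfspaces in $\{\pm1\}^t$ has average sensitivity at most $C\sqrt{t\log m}$, where $C$ is an absolute constant.

**Fact 2 (Paley–Zygmund).** If $T\ge0$ and $0<\mathbb ET^2<\infty$, then $\Pr(T\ge\mathbb ET/2)\ge(\mathbb ET)^2/(4\,\mathbb ET^2)$.

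**Fact 3 (Bernstein).** Let $T$ be a sum of independent centered variables bounded in absolute value by $B$. For $a>0$,
$$\Pr(T\le-a)\le\exp\Big(-\frac{a^2}{2\operatorname{Var}T+2Ba/3}\Big).$$

**Fact 4 (Lévy).** A 2-Lipschitz function of a uniform unit vector in $\mathbb R^m$ deviates from its mean by more than $a$ with probability at most $2e^{-cma^2}$, where $c>0$ is an absolute constant.

We also use the inequalities of Markov, Chebyshev, Chernoff and Hoeffding, and the usual concentration of Gaussian norms and inner products [14].

## D Proofs

### D.1 Proof of Lemma 2.1

By symmetry, take $\theta\ge0$. We have $I_K(0)=0$ and $I_K'(\theta)=h$, so $I_K''(\theta)=1/\theta'(h)$. With $A=(K-2)/2$, differentiating (2) gives
$$\theta'(h)=\frac{1+A\cosh h}{(A+\cosh h)^2},\qquad\theta''(h)=\frac{\sinh h\,(A^2-2-A\cosh h)}{(A+\cosh h)^3}.$$
Thus $I_K''(0)=K/2$, which gives the asymptotics at zero. Also, $\theta''$ changes sign at most once on $(0,\infty)$, from positive to negative, and is eventually negative. This pattern is familiar from the mean-field Blume–Emery–Griffiths model [15].

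Let $g(\theta)=I_K(\theta)-c_K\theta^2$. Then $g''(0)\le0$, and $g''$ decreases on a possibly empty initial interval and increases afterward. So $g$ is concave on some $[0,\theta_0]$ and convex on $[\theta_0,1]$. Since $g(0)=g'(0)=0$, we have $g\le0$ on the first interval. Since $g(1)=\log K-c_K\le0$, convexity gives $g\le0$ on the second. ∎

### D.2 Proof of Lemma 2.2

**One coordinate.** Splitting (2) into odd and even parts gives
$$\Lambda_\theta(s)=1+\frac{K\theta}2\Big(s+\tanh(h/2)\big(s^2-\tfrac2K\big)\Big).$$
For means $\theta_1,\theta_2$ with parameters $h_1,h_2$, it follows that
$$\mathbb E_0[\Lambda_{\theta_1}\Lambda_{\theta_2}]=1+\frac K2\theta_1\theta_2+\frac{K-2}2\theta_1\theta_2\tanh(h_1/2)\tanh(h_2/2).$$
Since $Z\le K\cosh h$, we have $|\tanh(h/2)|\le\min(1,K|\theta|/2)$. Therefore
$$\mathbb E_0(\Lambda_\theta-1)^2\le K\theta^2,\qquad\mathbb E_0[\Lambda_{\theta_1}\Lambda_{\theta_2}]\le\exp\Big(\frac K2\theta_1\theta_2+K^3\theta_1^2\theta_2^2\Big).\tag{6}$$

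Let $\lambda=\varepsilon/8$. Integrating $a^{\lambda-1}\le(1-\lambda)/a+\lambda$ twice from $a=1$ gives, for $a\ge0$,
$$a^{1+\lambda}\le1+(1+\lambda)(a-1)+\lambda(1+\lambda)\Big[(1-\lambda)(a\log a-a+1)+\frac\lambda2(a-1)^2\Big].$$
Substitute $a=\Lambda_\theta$ and take expectations. If $I_K(\theta)\le\kappa\theta^2$, then (6) and $K\le4\kappa$ yield
$$\mathbb E_0\Lambda_\theta^{1+\lambda}\le\exp\big(\lambda(1+\lambda)^2\kappa\theta^2\big).$$

**Truncation.** The coordinate $i$ in assumption (a) contributes a factor $K^\lambda=n^{o(1)}$. Since $(1+\lambda)^2(1-5\varepsilon/6)<1-\varepsilon/2$, we obtain $\mathbb E_0\Lambda_y^{1+\lambda}\le n^{\lambda(1-\varepsilon/2)}$. With $A=n^{1-\varepsilon/4}$, Markov's inequality gives
$$Q_y(\Lambda_y>A)\le n^{-\lambda\varepsilon/4}=n^{-\gamma}.$$

Let $\tilde\Lambda=\mathbb E_y[\Lambda_y\mathbf 1\{\Lambda_y\le A\}]$, so that $\mathbb E_0\tilde\Lambda\ge1-n^{-\gamma}$. By (6) and assumption (b),
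$$\mathbb E_0\tilde\Lambda^2\le\mathbb E_{y,y'}\min\big(A,\mathbb E_0[\Lambda_y\Lambda_{y'}]\big)\le\exp(K^3n^{-3\gamma/2})+An^{-1+6\gamma}\le1+2n^{-\gamma}.$$
Hence $\mathbb E_0(\tilde\Lambda-1)^2\le4n^{-\gamma}$. Restoring the truncated mass gives $\mathbb E_0|\mathbb E_y\Lambda_y-1|\le2n^{-\gamma/2}+n^{-\gamma}$. The total variation distance is half of the left side. ∎

### D.3 Proof of Lemma 2.4

We apply Lemma 2.2 with $\kappa=c_K$. We have $|y_l|\le|v_l|/(1-\eta)$ for all $l$, and $|y_i|=|v_i|=1$ for some $i$. Thus Lemmas 2.1 and 2.3 give assumption (a).

Let $(v',y')$ be an independent spike with set $J'$, and put $\omega^2=\sum_l(v_lv'_l)^2$. By Bessel's inequality, for every unit vector $e$,
$$\mathbb E\langle v,e\rangle^2\le L/M,\qquad\text{and consequently}\qquad\mathbb E\omega^2\le L^2/M.\tag{7}$$
So $\omega\le n^{-2\gamma}$ with probability at least $1-n^{-1+6\gamma}$. In that case $v'\ne\pm v$, and hence $\langle v,v'\rangle=0$. Using $|y_l|\le2|v_l|$ and $|y'_l|\le 2|v'_l|$, we get
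$$|\langle y,y'\rangle|\le5\sum_{l\in J\cup J'}|v_lv'_l|\le10\sqrt L\,\omega,\qquad\sum_l(y_ly'_l)^2\le16\omega^2.$$
This gives assumption (b). ∎

### D.4 Proof of Lemma 2.5

We start from random labels and overwrite a small set of them in each of $t$ stages.

**Step 1: Overwriting a coordinate.** Put $q(\theta)=1-Ke^{-|h|}/Z$, with $q(\pm1)=1$. To *apply* $\theta$ to a coordinate means:

- with probability $|\theta|$, write $\operatorname{sign}\theta$;
- with probability $q(\theta)-|\theta|=(K-2)(1-e^{-|h|})/Z$, write $0$;
- otherwise, write nothing.

By (2), this turns a sample from $Q_0$ into a sample from $Q_\theta$. We have
$$q(\theta)\le K|\theta|/2,\qquad\text{and}\qquad1-q(\theta)\ge(\eta/K)^2\ \text{ if }|\theta|\le1-\eta.\tag{8}$$
The first bound follows from $1-e^{-|h|}\le\sinh|h|$. For the second, $e^{|h|}\le Z\le Ke^{|h|}$ gives both $1-|\theta|\le Ke^{-|h|}$ and $1-q(\theta)\ge e^{-2|h|}$.

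**Step 2: One stage.** Given $Y$ with $|Y|\ge n-n^{0.6}$, draw independent spikes $(v,y)$ and $(v',y')$ on $Y$, with sets $J$ and $J'$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\{u\in N_Y:u_{J'}=0\}$ and $\{u\in N_Y:u_J=0\}$, respectively. With $\omega$ as in Appendix D.3, call $(v,v')$ *regular* if:

1. each of $\omega$, $\|v-\Pi v\|$ and $\|v'-\Pi'v'\|$ is at most $n^{-0.46}$;
2. $\tilde v=\Pi v/\|\Pi v\|_\infty$ has an entry $+1$, and $\tilde v'=\Pi'v'/\|\Pi'v'\|_\infty$ has an entry $-1$.

The range of $\Pi$ is independent of $v$ and has codimension at most $2L$ in $N_Y$. So (7) gives $\mathbb E\|v-\Pi v\|^2\le2L^2/M$, and likewise for $v'$. Condition 1 therefore holds with probability $1-o(1)$. It is unaffected by changing the signs of $v$ and $v'$, and at least one of the four sign choices gives condition 2. Hence the pair is regular with probability at least $1/5$.

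For a regular pair, let $i$ and $j$ be the first indices with $\tilde v_i=1$ and $\tilde v'_j=-1$. We have $\|\tilde v-v\|\le n^{-0.45}$ and $\|\tilde v'-v'\|\le n^{-0.45}$, so $i\in J$ and $j\in J'$. Since $\omega$ is small, $J\cap J'=\emptyset$. Define
$$u=\tilde v+\tilde v'\in N_Y,\qquad Y_0=Y\setminus(J\cup J'),\qquad a_l=\langle x_i-x_j,x_l\rangle.$$
Note that $u=\tilde v$ on $J$ and $u=\tilde v'$ on $J'$. Let $H\subseteq Y_0$ index the $\lceil n^{1/5}\rceil$ largest and the $\lceil n^{1/5}\rceil$ smallest values of $a$ on $Y_0$. For an irregular pair, let $H=\emptyset$.

The stage applies $y$ and then $y'$, independently on all coordinates of $Y$. It then writes a fresh sample from $Q_0$ on each coordinate of $H$ that it has not yet written. Let $W$ be the set of written coordinates. Let $w$ record the last value written on each of them, with $w=0$ outside $W$. By (8), whatever the spikes are,
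$$\mathbb E|W|\le\tfrac K2(\|y\|_1+\|y'\|_1)+|H|\le n^{1/2+o(1)}.\tag{9}$$

**Step 3: The vectors, and part (a).** Draw $s^{(0)}$ from $Q_0$ on $[n]$. Independently of it, run stages $r=1,\dots,t$ on the sets $Y_r=[n]\setminus(W_1\cup\dots\cup W_{r-1})$, obtaining $(W_r,w^r)$. If $|Y_r|<n-n^{0.6}$, skip the stage and set $W_r=\emptyset$, $w^r=0$. Let $w^0$ equal $s^{(0)}$ outside $\bigcup_rW_r$ and zero on that set.

Obtain $s^{(r)}$ from $s^{(r-1)}$ by replacing its values on $W_r$ with those of $\zeta_rw^r$. Then $s^{(t)}=s^\zeta$.

Given the earlier stages and their signs, $s^{(r-1)}$ is fixed outside $Y_r$ and has law $Q_0$ on $Y_r$. Applying a random spike is a Markov kernel $\mathsf T$ with $Q_0\mathsf T=\mathbb EQ_y$. Refreshing the unwritten coordinates of $H$ replaces independent $Q_0$ samples by others, so it does not change the law. Thus, for a stage that is not skipped and $\zeta_r=1$, the restriction of $s^{(r)}$ to $Y_r$ has law $Q_0\mathsf T^2$.

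Markov kernels contract total variation, so Lemma 2.4 puts this law within $4n^{-\gamma/2}$ of $Q_0$. The same holds for $\zeta_r=-1$, because $Q_0$ is symmetric. Summing over $r$ proves (a).

**Step 4: A stage succeeds with probability $n^{-o(1)}$.** Consider a stage $r$ that is not skipped, and condition on $s^{(0)}$ and the earlier stages. These determine the support $U$ of $s^{(r-1)}$. Condition also on a regular pair $(v,v')$. Define
$$U'=U\cup J\cup J',\qquad b_l=a_l-\frac1{|U'|}\sum_{l'\in U'}a_{l'},\qquad R=\|b_H\|,\qquad\nu=\frac{\eta^4}{K^5}=n^{-o(1)}.$$
Since $u$ is an affine dependency, $\langle b,u\rangle=0$. By the choice of $H$, every $l\in Y_0\setminus H$ satisfies $n^{1/5}b_l^2\le R^2$. Hence
$$\max_{l\in Y_0}|b_l|\le R,\qquad\|b_{Y_0}\|\le2Rn^{0.4}.\tag{10}$$

Say that the stage *succeeds* if its pair is regular, $w$ is nonzero throughout $J\cup J'$, and
$$w_i=1,\qquad w_j=-1,\qquad\langle b,w\rangle\le-\frac{\nu R}{12},\qquad\Big|\sum_lw_l\Big|\le n^{1/3}.\tag{11}$$
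Under our conditioning, $w_{J\cup J'}$ and $w_{Y_0}$ are independent. We treat them separately.

*The coordinates in $J\cup J'$.* For $l\in J$, the entry $u_l$ has the sign of $v_l$, and $p_l=(1-|u_l|)/2$ lies in $[0,\eta]$. These numbers sum to at most $2L\eta<1$. So $u_J$ is a convex combination of corners, with weight $p_l$ on the corner that reverses $l$. Since $p_i=0$, some corner satisfies
$$y_i=1,\qquad\langle b_J,y_J-u_J\rangle\le0.$$
The same argument gives a corner on $J'$ with $y'_j=-1$. The probability that $y'$ writes anywhere on $J$ is at most $\frac K2\sum_{l\in J}|v'_l|\le K\sqrt{2L}\,\omega=o(1)$. Therefore, with probability at least $\frac12(2L+1)^{-2}$, the vector $w$ is nonzero throughout $J\cup J'$ and
$$w_i=1,\qquad w_j=-1,\qquad\sum_{l\in J\cup J'}b_l(w_l-u_l)\le0.\tag{12}$$

*The coordinates in $Y_0$.* Here the $w_l$ are independent, with means $\bar w_l=v'_l+(1-q(v'_l))v_l$. By (8),
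$$\|(\bar w-u)_{Y_0}\|\le2n^{-0.45}+K\omega/2\le n^{-0.44}.\tag{13}$$
Let $T=\sum_{l\in Y_0}b_l(w_l-\bar w_l)$. We claim that
$$\Pr(T\le-\nu R/11)\ge\nu/112.\tag{14}$$

If $R=0$, then $T=0$ by (10) and the claim holds. Otherwise, let $\varsigma^2=\operatorname{Var}T$. For $l\in H$, each of the values $\pm1$ has probability at least $\nu$, by (8) and the refreshing. Thus $\varsigma^2\ge\nu R^2$. The summands of $T$ are bounded by $2R$, so
$$\mathbb ET^4\le3\varsigma^4+4R^2\varsigma^2\le7\varsigma^4/\nu.$$
Hölder's inequality gives $\mathbb E|T|\ge\varsigma^3/\sqrt{\mathbb ET^4}\ge\varsigma\sqrt{\nu/7}$. Since $T$ is centered, its negative part has mean at least $\varsigma\sqrt{\nu/28}$. Fact 2, applied to the negative part, proves (14).

By (9) and Chebyshev's inequality, $|\sum_{l\in Y_0}(w_l-\bar w_l)|\le n^{0.3}$ except with probability $n^{-0.1+o(1)}\le\nu/224$. Suppose that this bound, (12), and the event in (14) all hold. Using (10), (13) and $\sum_lu_l=0$, we obtain
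$$\langle b,w\rangle=\langle b,w-u\rangle\le T+2Rn^{-0.04}\le-\frac{\nu R}{12},$$
$$\Big|\sum_lw_l\Big|=\Big|\sum_l(w_l-u_l)\Big|\le8L+n^{0.06}+n^{0.3}\le n^{1/3}.$$
So, given $s^{(0)}$ and the earlier stages, the stage succeeds with probability at least
$$p=\frac15\cdot\frac1{2(2L+1)^2}\cdot\frac\nu{224}=n^{-o(1)}.$$

**Step 5: Part (b).** With probability at least $1-n^{-0.05}$, all of the following hold:

- $\sum_r|W_r|\le n^{0.6}$, by (9) and Markov's inequality;
- $s^{(0)}$ has at least $3n/(2K)$ nonzero entries, by Chernoff's bound;
- at least $pt/2$ stages succeed or are skipped, since their number stochastically dominates a $\mathrm{Binomial}(t,p)$ variable.

In that case no stage is skipped, and $|U^*|\ge n/K$.

Consider a successful stage, with the notation of Step 4. Coordinates outside its set $Y$ are not changed by this or any later stage, and $J\cup J'\subseteq U^*$. Thus $U^*$ and $U'$ differ in at most $n^{0.6}$ coordinates, all in $Y_0$. Since $b$ sums to zero on $U'$, (10) shows that its average $\bar b$ on $U^*$ satisfies $|\bar b|\le RKn^{-0.4}$. By (11),
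$$\Big\langle x_i-x_j,\sum_lw_l(x_l-\bar x_{U^*})\Big\rangle=\langle b,w\rangle-\bar b\sum_lw_l\le R\Big(-\frac\nu{12}+Kn^{-1/15}\Big)\le0.$$
This is (4). ∎

### D.5 Proof of Lemma 2.7

Since $G\mathbf 1=0$, we may replace $f_k$ by $f_k-\mathbf 1/K$ in $Gf_k$ and in $f_k^\top Gf_k$. The latter vector has independent centered entries bounded by 1. The quadratic form therefore has mean $m_0=\frac1K(1-\frac1K)\operatorname{tr}G\le n^{1+o(1)}$ and variance at most $2\|G\|_F^2\le n^{1+o(1)}$.

The inequalities of Chebyshev and Hoeffding, with a union bound, show that with probability $1-o(1)$, for all $i$ and $k$,
$$|n_k-n/K|\le n^{0.6},\qquad|f_k^\top Gf_k-m_0|\le n^{0.6},\qquad|(Gf_k)_i|\le n^{o(1)}.$$
Now $\langle x_i,\mu_k\rangle=(Gf_k)_i/n_k$ and $\|\mu_k\|^2=f_k^\top Gf_k/n_k^2$. Hence
$$\frac nK\langle x_i,\mu_k\rangle=(Gf_k)_i+O(n^{-0.4+o(1)}),\qquad\frac nK\|\mu_k\|^2=\frac{Km_0}n+O(n^{-0.4+o(1)}).$$
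Expanding the squared distances proves the lemma, since $m_0$ does not depend on $k$. ∎

### D.6 Proof of Theorem 2.9

For a centered dataset with Gram matrix $G$, put $\rho_i=\sum_{l\ne i}G_{il}^2$.

**A sufficient condition.** We first show that $F\to1$ whenever
$$\max_{i,l}|(G-I)_{il}|\le n^{-1/3},\qquad\max_i\rho_i\le\frac K{(4+\varepsilon)\log n}.\tag{15}$$
Given $z_i=k$ and $k'\ne k$, the quantity $(G(f_k-f_{k'}))_i-G_{ii}$ is a sum of independent centered terms bounded by $n^{-1/3}$. Its variance is $2\rho_i/K$. By Fact 3, it is at most $-1+2n^{-1/3}$ with probability at most $n^{-1-\varepsilon/4+o(1)}$. A union bound over $i$ and $k'$, together with Lemma 2.7, gives $F\to1$.

**The whitened Gram matrix.** With probability $1-o(1)$, each true class has at least $n/(2K)$ members. Condition on such labels and on the true centers. Let $V\subseteq\mathbb R^n$ be the span of the class indicators, let $P$ be the whitening projection, and put $\alpha=d/n$.

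An orthogonal map of $\mathbb R^n$ that fixes $V$ pointwise preserves the law of the centered data matrix. So, for a fixed unit vector $e\in V^\perp$, the variable $\langle e,Pe\rangle$ has the same law as it would for an independent uniform unit vector in $V^\perp$. The compression of $P$ to $V^\perp$ has trace between $d-K$ and $d$. By Fact 4,
$$\langle e,Pe\rangle=\alpha+O(n^{-0.45})$$
except with probability $2\exp(-c'n^{0.1})$, for an absolute constant $c'>0$.

Each vector $e_i$ or $(e_i\pm e_l)/\sqrt2$ with $l\neq i$ is within $O(\sqrt{K/n})$ of a unit vector in $V^\perp$. A union bound and polarization give $\max_{i,l}|(P-\alpha I)_{il}|\le n^{-0.4}$ with probability $1-o(1)$.

Suppose that $\alpha\ge n^{-o(1)}$, and scale the data so that $G=P/\alpha$. Then the first bound in (15) holds, and $P^2=P$ gives
$$\rho_i=\frac{P_{ii}-P_{ii}^2}{\alpha^2}=\frac{n-d}d+O(n^{-1/3}).\tag{16}$$

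**Part (a).** The hypothesis implies $\alpha\ge n^{-o(1)}$. Equation (16) then gives the second bound in (15).

**Part (b).** By Theorem 2.6 and passage to subsequences, we may assume that $K\le8$ is fixed and that (3) fails. Then $\alpha\to1$, and (16) gives
$$\rho_i\asymp\frac1{\log n},\qquad\frac K{4\rho_i}\le(1-\varepsilon+o(1))\log n.$$
Define vectors $y^1,\dots,y^n$ by
$$y^i_i=1,\qquad y^i_l=-(1+\varepsilon/20)\,G_{il}/\rho_i\quad(l\ne i),$$
and let $y$ be uniform among them.

The entries with $l\ne i$ tend to zero uniformly, and $\|y^i\|^2-1=(1+\varepsilon/20)^2/\rho_i$. By Lemma 2.1, assumption (a) of Lemma 2.2 holds with $\kappa=(1+o(1))K/4$. For $i\ne j$, the identity $G^2=G/\alpha$ gives
$$\sum_{l\ne i,j}G_{il}G_{jl}=G_{ij}(1/\alpha-G_{ii}-G_{jj}).$$
It follows that $|\langle y^i,y^j\rangle|+\sum_l(y^i_ly^j_l)^2\le n^{-1/3+o(1)}$. Two independent indices coincide with probability $1/n$, so assumption (b) holds too.

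Under $Q_{y^i}$ we have $s_i=1$, while $(Gs)_i$ has mean $-\varepsilon/20+o(1)$ and variance at most $\rho_i=o(1)$. By Lemma 2.2, a uniformly random partition therefore has, with probability $1-o(1)$, a sample $i$ in cluster 1 with $(G(f_1-f_2))_i<-\varepsilon/40$. Lemma 2.7 shows that, with probability $1-o(1)$, this sample is strictly closer to $\mu_2$ than to $\mu_1$. Hence $F\to0$.

**Part (c).** Scale so that $\sigma=1$, and condition on the true labels. Here $d=n^{1-o(1)}$. Write the centered samples as $\xi_i+g_i$. Each coordinate of $g_i$ is centered Gaussian with variance at most $2\tau^2+1/n\le n^{-1+o(1)}$. Its covariance with the same coordinate of any $\xi_l$ is $-1/n$, and different coordinates are independent.

Let $G$ be the Gram matrix of the centered samples, divided by $d$. By concentration of Gaussian inner products, with probability $1-o(1)$,
$$G_{il}=\langle\xi_i,\xi_l\rangle/d+O(n^{-1+o(1)})\qquad\text{for all }i,l.$$
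Given $\xi_i$, the products $\langle\xi_i,\xi_l\rangle$ for $l\ne i$ are independent $N(0,\|\xi_i\|^2)$ variables. Thus, with probability $1-o(1)$, all entries of $G-I$ are at most $n^{-1/2+o(1)}$ in absolute value, and $\rho_i=(1+o(1))n/d$ uniformly in $i$. The hypothesis on $d$ gives (15). ∎
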